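# Maximal asymptotic variances of M-estimators of location without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an M-estimator of location with known scale, a bounded odd piecewise smooth score $\psi$, and a root sought in a fixed interval. Collins (1977) characterized the distributions that maximize its asymptotic variance over a convex class of symmetric distributions. We remove the symmetry assumption. For any convex compact class containing the normal law we obtain a dual formula for the maximum and a necessary and sufficient condition for attaining it. The formula is explicit for every $\psi$ in the gross errors and Kolmogorov models, and the two models behave in opposite ways.

For gross errors, suppose that $\psi$ meets two shape conditions shared by the usual scores, and that $\varepsilon$ is small enough for the interval to bracket a root. Then one point mass is least favourable. The symmetric bound, if finite, is strictly too small whenever $\psi'$ attains its minimum at a point where $\psi\ne0$.

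In the Kolmogorov model the symmetric bound is exact for all small $\varepsilon$, provided that $\psi$ is eventually constant and meets a shape condition and a nondegeneracy condition. For Huber's score with $k\le\sqrt3$ we find the exact radius at which this stops being true. It is about $0.195$ when $k=1.345$.

*Key words and phrases.* M-estimator, asymptotic variance, asymmetric contamination, Kolmogorov neighbourhood, least favourable distribution.

## 1. Introduction and summary

Let $X_1,\dots,X_n$ be independent with distribution $F(x-\theta)$, and let $\hat\theta_n$ solve $\sum\psi(X_i-\hat\theta_n)=0$. The scale is known, and we take $\theta=0$. Distributions are probability measures on $[-\infty,\infty]$, with the weak topology. The unknown $F$ belongs to a convex compact class $\mathscr F$ containing the standard normal law $\Phi$, whose density is $\varphi$. The main examples, for $0<\varepsilon<1$, are the gross errors and Kolmogorov models
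$$\mathscr F_{1,\varepsilon}=\{(1-\varepsilon)\Phi+\varepsilon G:\ G\text{ arbitrary}\},\qquad 
\mathscr F_{2,\varepsilon}=\{F:\ \sup_{x\in\mathbb R}|F(x)-\Phi(x)|\le\varepsilon\}.$$
Their members need not be symmetric.

Throughout, $\psi\not\equiv0$ is odd, continuous, nonnegative on $[0,\infty)$, and has a finite limit at $\infty$. It is continuously differentiable off a finite set. Its derivative has finite one-sided limits everywhere and tends to $0$ at infinity. We set $\psi'(x)=\min\{\psi'(x-),\psi'(x+)\}$ and $\psi'(\pm\infty)=0$, so that $\psi'$ is even, bounded and lower semicontinuous. Define
$$\lambda(t,F)=\int\psi(x-t)\,dF,\quad A(t,F)=\int\psi^2(x-t)\,dF,\quad B(t,F)=\int\psi'(x-t)\,dF .$$
Put $V=A/B^2$ if $B>0$, and $V=\infty$ otherwise. A root $t$ of $\lambda(\cdot,F)$ is the asymptotic bias, and $V(t,F)$ is the corresponding asymptotic variance. Fix $r\ge0$ and let
$$\mathscr R=\{(t,F):|t|\le r,\ F\in\mathscr F,\ \lambda(t,F)=0\},\qquad V^*=\sup_{\mathscr R}V .$$
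A pair attaining $V^*$ is *least favourable*. Write $V_s$ for the supremum of $V(0,F)$ over the symmetric members of $\mathscr F$.

Collins [1, Theorem 3.1] characterized the maximizers for $V_s$. He evaluated $V_s$ in both models for scores that are concave on their positive support and satisfy a further monotonicity condition. His proof uses the convexity of $B^2/A$ in $F$, due to Huber [6]. Without symmetry the root moves with $F$, and this argument no longer applies.

Collins and Portnoy [3] used moment spaces to reduce variance maximization to mixtures of finitely many extreme points. Under asymmetric gross errors, Collins [2] showed that a mass at infinity is least favourable for trimmed means. Fraiman, Yohai and Zamar [4] optimized M-estimators for criteria combining bias and variance over $\mathscr F_{1,\varepsilon}$. Wiens [13] treated the related minimax problem in Kolmogorov neighbourhoods of symmetric laws. I know of no earlier evaluation of $V^*$ over the full class $\mathscr F_{2,\varepsilon}$.

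Section 2 introduces the shape conditions and checks them for standard scores. Section 3 extends Collins's theorem to classes without symmetry. Section 4 proves the point mass theorem for gross errors, whose new content concerns redescending scores. Section 5 gives a formula for every $\psi$ in the Kolmogorov model and then proves the two main results on that model: $V^*=V_s$ for small $\varepsilon$ under (2.4) and (2.5) below, and the exact threshold for Huber's score with $k\le\sqrt3$. Section 6 relates $V^*$ to the uniform behaviour of $\hat\theta_n$ and comments on unknown scale.

## 2. Preliminary examples

With $Z$ standard normal, put
$$m(t)=E\psi(Z+t),\qquad a(t)=E\psi^2(Z+t),\qquad b(t)=E\psi'(Z+t)=m'(t).$$
These functions are smooth, $a$ and $b$ are even, and $\lambda(t,\Phi)=-m(t)$. Also $m(t)>0$ for $t>0$, and $b(0)=EZ\psi(Z)>0$.

Let $g_\tau=2\tau\psi'-\tau^2\psi^2$. Up to an affine transformation, this is the change-of-variance function of [5] when $\tau=B/A$. Maximizing a quadratic gives
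$$\frac1{V(t,F)}=\sup_{\tau\ge0}\int g_\tau(x-t)\,dF. \tag{2.1}$$

Two conditions will be used for gross errors.

**(2.2)** For some $p\in(0,\infty]$, $\psi'$ is positive and nonincreasing on $[0,p)$, and $\psi'\le0$ on $[p,\infty]$.

**(2.3)** The function $\gamma(v)=\min\{\psi'(y):y\in[0,\infty],\ \psi^2(y)\ge v\}$ is convex on $[0,\max\psi^2]$.

Two others will be used for the Kolmogorov model. In them, $\tau_*=b(0)/a(0)$.

**(2.4)** The score is constant on some $[c,\infty)$. For every $\tau$ near $\tau_*$ there is $y_\tau\in[0,c]$ such that $g_\tau$ is nonincreasing on $[0,y_\tau]$ and nondecreasing on $[y_\tau,\infty]$.

**(2.5)** The score is $C^3$ near $0$, with $\psi'(0)>0$. The interval $[0,c]$ splits into finitely many closed pieces on which $\psi$ is $C^3$. On each piece, either $\psi$ is constant or $g_{\tau_*}'$ and $g_{\tau_*}''$ have no common zero.

**Example 2.1.** *Piecewise linear scores.* On the positive axis, Huber's score is $\min(y,k)$. Hampel's is $\min\{y,c_1,c_1(c-y)_+/(c-c_2)\}$, where $0<c_1\le c_2<c$. Both satisfy (2.2), and $\gamma$ is constant. Condition (2.4) holds with $y_\tau=k$ and $y_\tau=c_2$ respectively. On each nonconstant piece $g_\tau''=-2\tau^2\psi'^2\neq0$, which gives (2.5).

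**Example 2.2.** *Andrews' score.* Let $\psi(y)=\sin\nu y$ on $[0,\pi/\nu]$, and let it vanish beyond. Then (2.2) holds, $\gamma(v)=-\nu\sqrt{1-v}$ is convex, and
$$g_\tau'(y)=-2\tau\nu\sin(\nu y)\,[\nu+\tau\cos\nu y].$$
So (2.4) holds, and (2.5) holds unless $\tau_*=\nu$.

**Example 2.3.** *Smooth redescending scores.* For the three scores below, $\psi$ increases up to $p$ and then decreases, while $\psi'$ decreases to its minimum at some $p'>p$. Thus (2.2) holds. The function $\gamma$ is constant up to $\psi^2(p')$, and thereafter has slope $S=\psi''/(2\psi\psi')\ge0$, evaluated at $y\in(p,p')$. Hence (2.3) holds if $S$ decreases in $y$. With $s=y^2$ we have:

| Score | $\psi(y)$ | $S$ | Range of $s$ |
|---|---|---|---|
| Biweight | $y(1-s)_+^2$ | $(6-10s)/[(1-s)^3(5s-1)]$ | $(1/5,3/5)$ |
| Welsch | $ye^{-s/2}$ | $(3-s)e^{s/2}/[2(s-1)]$ | $(1,3)$ |
| Cauchy | $y/(1+s)$ | $(3-s)/(s-1)$ | $(1,3)$ |

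The derivatives of $\log S$ in $s$ are at most $-5/2$, $-3/2$ and $-2$ respectively. So (2.3) holds, although none of these scores is concave on its positive support.

For the biweight, $g_\tau''(0)<0$, and $g_\tau'$ is negative on $(0,p]$ and positive on $[p',1]$. In between, $g_\tau'=2\tau\psi\psi'(2S-\tau)$ has exactly one zero, and it is simple. Thus (2.4) and (2.5) hold. These checks are valid for every $\tau>0$, and hence for every choice of tuning constant.

## 3. The general result

**Lemma 3.1.** *A least favourable pair exists. If $V^*<\infty$, each $F\in\mathscr F$ has at most one root in $[-r,r]$.*

**Proof.** The functions $\lambda$ and $A$ are jointly continuous, and $B$ is jointly lower semicontinuous. Hence $\mathscr R$ is compact, and $1/V$ is lower semicontinuous by (2.1). Since $(0,\Phi)\in\mathscr R$, the first claim follows.

By Fubini's theorem,
$$\lambda(t',F)-\lambda(t,F)=-\int_t^{t'}B(s,F)\,ds. \tag{3.1}$$
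If $V^*<\infty$, then $B>0$ near every root in $[-r,r]$. Thus $\lambda(\cdot,F)$ strictly decreases through each of them, and two such roots are impossible. □

For bounded lower semicontinuous $f$, define
$$L_t(f)=\min_{F\in\mathscr F}\int f(x-t)\,dF,\qquad W(t)=\sup_{\tau\ge0,\ \mu\in\mathbb R}L_t(g_\tau-\mu\psi).$$

**Theorem 3.1.**

(i) *For each $t$, $W(t)=\min\{1/V(t,F):F\in\mathscr F,\ \lambda(t,F)=0\}$, where $\min\emptyset=\infty$. Consequently*
$$1/V^*=\min_{|t|\le r}W(t).$$

(ii) *Let $(t_0,F_0)\in\mathscr R$ have $0<V(t_0,F_0)<\infty$, and put $\tau_0=B(t_0,F_0)/A(t_0,F_0)$. This pair is least favourable if and only if $t_0$ minimizes $W$ on $[-r,r]$ and*
$$\int g_{\tau_0}(x-t_0)\,d(F-F_0)\ge0\quad\text{for all }F\in\mathscr F\text{ with }\lambda(t_0,F)=0. \tag{3.2}$$
*If $\lambda(t_0,\cdot)$ takes both signs on $\mathscr F$, then (3.2) holds if and only if, for some $\mu$, $F_0$ minimizes $\int(g_{\tau_0}-\mu\psi)(x-t_0)\,dF$ over all of $\mathscr F$.*

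(iii) *Suppose that $\mathscr F$ is invariant under reflection. Then $1/V_s=W(0)=\sup_{\tau\ge0}L_0(g_\tau)$. If $V_s<\infty$ and the symmetric $F_0$ attains $V_s$, the supremum is attained at $\tau=B(0,F_0)/A(0,F_0)$.*

**Proof.** (i) The function $2\tau B(t,F)-\tau^2A(t,F)-\mu\lambda(t,F)$ is affine and lower semicontinuous in $F$, which ranges over a compact convex set. It is concave and continuous in $(\tau,\mu)$. Under these conditions Sion's minimax theorem [11] allows $\min_F$ and $\sup_{\tau,\mu}$ to be exchanged. For fixed $F$, the supremum is $\infty$ if $\lambda(t,F)\ne0$, and otherwise it is $1/V(t,F)$.

(ii) The integral in (3.2) is the derivative of $1/V(t_0,\cdot)$ at $F_0$ along the segment towards $F$. So (3.2) is necessary for $1/V(t_0,F_0)=W(t_0)$. It is also sufficient, since it gives
$$1/V(t_0,F)\ge\int g_{\tau_0}(x-t_0)\,dF\ge\int g_{\tau_0}(x-t_0)\,dF_0=1/V(t_0,F_0).$$
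Together with (i), this proves the first assertion.

For the second, consider the convex function
$$u\mapsto\min\Big\{\int g_{\tau_0}(x-t_0)\,dF:\ F\in\mathscr F,\ \lambda(t_0,F)=u\Big\}.$$
It is finite near $0$. Under (3.2), any subgradient at $0$ serves as $\mu$. The converse is immediate.

(iii) Symmetrizing $F$ preserves $A(0,F)$ and $B(0,F)$, and makes $\lambda(0,F)$ vanish. Apply (i) and (ii), with $r=0$, to the symmetric members of $\mathscr F$. □

**Remark 3.1.** If all members of $\mathscr F$ are symmetric and $r=0$, part (ii) is Collins's theorem. In general the condition on $W$ cannot be omitted. A symmetric maximizer satisfies (3.2), but the next section shows that it often fails to be least favourable.

## 4. Application to the gross errors model

Let $\mathscr F=\mathscr F_{1,\varepsilon}$, and put $\ell_\tau(t)=2\tau b(t)-\tau^2a(t)$. For every $\psi$, Theorem 3.1 gives
$$\frac1{V^*}=\min_{|t|\le r}\ \sup_{\tau\ge0,\,\mu}\Big\{(1-\varepsilon)[\ell_\tau(t)+\mu m(t)]+\varepsilon\min_y[g_\tau(y)-\mu\psi(y)]\Big\}.$$
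Under (2.2) and (2.3) this reduces to a search over one variable. The following lemma is a variation diminishing argument of the kind developed in [7].

**Lemma 4.1.** *Assume (2.2), and let $0\le t<t'$ and $\tau>0$. If $\ell_\tau(t')>0$, then $\ell_\tau(t)>\ell_\tau(t')$. The same statement holds for $b$.*

**Proof.** Put $u=\ell_\tau(t')$. The function $g_\tau$ is nonincreasing on $[0,p)$ and nonpositive on $[p,\infty]$. Thus, for some finite $z$, $g_\tau-u$ is nonnegative on $[0,z)$ and negative on $(z,\infty)$. Now
$$\ell_\tau(t)-u=2e^{-t^2/2}\int_0^\infty(g_\tau(x)-u)\cosh(tx)\varphi(x)\,dx,$$
and the integral vanishes when $t$ is replaced by $t'$.

The ratio $R(x)=\cosh(tx)/\cosh(t'x)$ is strictly decreasing. Hence the integral equals
$$\int_0^\infty(g_\tau(x)-u)(R(x)-R(z))\cosh(t'x)\varphi(x)\,dx>0.$$
For $b$, use $\psi'$ in place of $g_\tau$. □

We assume that
$$(1-\varepsilon)m(r)>\varepsilon\max\psi, \tag{4.1}$$
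which says that $\lambda(-r,F)>0>\lambda(r,F)$ for every $F$ in the model. For $y\in[0,\infty]$, let $t_y\in[0,r)$ be the least nonnegative solution of $(1-\varepsilon)m(t)=\varepsilon\psi(y)$. Then $t_y$ is a root for $F_y=(1-\varepsilon)\Phi+\varepsilon\delta_{t_y+y}$.

**Theorem 4.1.** *Assume (2.2), (2.3) and (4.1). For every $(t,F)\in\mathscr R$ there is $y\in[p,\infty]$ such that*
$$t_y\ge|t|\qquad\text{and}\qquad V(t_y,F_y)\ge V(t,F).$$
*In particular,*
$$V^*=\max_{y\in[p,\infty]}\frac{(1-\varepsilon)a(t_y)+\varepsilon\psi^2(y)}{[(1-\varepsilon)b(t_y)+\varepsilon\psi'(y)]_+^2}.$$
*If also $V_s<\infty$ and $\psi'$ attains its minimum at a point where $\psi>0$, then $V^*>V_s$.*

**Proof.** Write $F=(1-\varepsilon)\Phi+\varepsilon G$, and let $Y+t$ have law $G$. Put $v=E\psi^2(Y)$, and choose $y$ attaining $\gamma(v)$. By Jensen's inequality,
$$\psi'(y)=\gamma(v)\le E\gamma(\psi^2(Y))\le E\psi'(Y),\qquad \psi^2(y)\ge E\psi^2(Y).$$
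Also $\psi'(y)\le\psi'(p)\le0$, because $\psi$ is maximal at $p$. Therefore $y\ge p$, and
$$g_\tau(y)\le\min\{0,Eg_\tau(Y)\}\qquad(\tau\ge0). \tag{4.2}$$

The root equation gives $(1-\varepsilon)m(|t|)=\varepsilon|E\psi(Y)|\le\varepsilon\psi(y)$. Hence $m(|t|)\le m(t_y)<m(r)$. By Lemma 4.1, $m$ is strictly increasing on an initial interval of $[0,\infty)$ and nonincreasing thereafter. Both $|t|$ and $t_y$ must lie in that initial interval, so $|t|\le t_y$.

Suppose that $(1-\varepsilon)\ell_\tau(t_y)+\varepsilon g_\tau(y)>0$. Then $\ell_\tau(t_y)>0$ by (4.2). Lemma 4.1 and (4.2) now give
$$(1-\varepsilon)\ell_\tau(t_y)+\varepsilon g_\tau(y)\le(1-\varepsilon)\ell_\tau(t)+\varepsilon Eg_\tau(Y)\le1/V(t,F).$$
By (2.1), $V(t_y,F_y)\ge V(t,F)$. If $t_y>|t|$, the first inequality in the display is strict. In that case $V(t_y,F_y)>V(t,F)$ whenever $V(t,F)<\infty$.

Finally, apply this to a symmetric maximizer, with $t=0$. If $v>0$, then $\psi(y)>0$. If $v=0$, the last hypothesis lets us choose $y$ with $\psi(y)>0$. In either case $t_y>0$, and so $V^*>V_s$. □

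**Remark 4.1.** One point mass dominates in bias and variance at once. Any criterion that is nondecreasing in both can therefore be maximized over the family $F_y$. The theorem covers all six scores of Section 2, and its last assertion covers all but Andrews'.

## 5. Application to the Kolmogorov model

Let $\mathscr F=\mathscr F_{2,\varepsilon}$. Put $Q(v)=\Phi^{-1}(\frac12+v)$, with $Q=-\infty$ for $v\le-\frac12$ and $Q=\infty$ for $v\ge\frac12$. Let $U$ be uniform on $(-\frac12,\frac12)$, let $\xi_F(u)$ be the $(\frac12+u)$-quantile of $F$, and write
$$I_u=[Q(u-\varepsilon),\,Q(u+\varepsilon)].$$
The next lemma is the familiar random set description of a band of distribution functions; see [12] and the references there.

**Lemma 5.1.** *For bounded lower semicontinuous $f$,*
$$L_t(f)=\int_{-1/2}^{1/2}\min_{x\in I_u}f(x-t)\,du.$$
*A member $F$ attains $L_t(f)$ if and only if $\xi_F(u)$ attains the inner minimum for almost every $u$.*

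**Proof.** Inverting $\Phi-\varepsilon\le F\le\Phi+\varepsilon$ gives $\xi_F(u)\in I_u$. Conversely, if $\xi(u)\in I_u$ is measurable, the law of $\xi(U)$ belongs to $\mathscr F$. The leftmost minimizer over $I_u$ is nondecreasing in $u$, because both endpoints of $I_u$ are. It is therefore a measurable choice. □

**Theorem 5.1.** *For every $\psi$ and $\varepsilon$,*
$$\frac1{V^*}=\min_{|t|\le r}\ \sup_{\tau\ge0,\,\mu}\int_{-1/2}^{1/2}\min_{x\in I_u}(g_\tau-\mu\psi)(x-t)\,du .$$
*Setting $t=\mu=0$ and maximizing over $\tau$ gives $1/V_s$.*

**Proof.** Combine Theorem 3.1 and Lemma 5.1. □

Even under symmetry, this dispenses with the shape conditions of [1, Theorem 5.1].

To compare $V^*$ with $V_s$ we use *gap distributions*. For $|w|\le\frac12$, let $F^w$ be the law of the variable that equals $Q(U-\varepsilon)$ when $U<w$ and $Q(U+\varepsilon)$ otherwise. It has no mass in the interior of $I_w$, and it has density $\varphi$ on the rest of the real line. A change of variable gives
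$$\int f\,dF^w=\int f\,d\Phi+\varepsilon[f(-\infty)+f(\infty)]-\int_{w-\varepsilon}^{w+\varepsilon}f(Q(v))\,dv. \tag{5.1}$$

**Theorem 5.2.** *Assume (2.4) and (2.5), and fix $r>0$. There are $\varepsilon_0,\kappa>0$ such that, for $\varepsilon\le\varepsilon_0$ and all $(t,F)\in\mathscr R$,*
$$\frac1{V(t,F)}\ge\frac1{V_s}+\frac{\kappa t^2}{\varepsilon}.$$
*Thus $V^*=V_s$, and every least favourable pair has zero bias.*

**Proof.** Below, $\varepsilon$ is small. Constants do not depend on $\varepsilon,t,\mu$, or on $\tau$ in a small neighbourhood of $\tau_*$. Write $\operatorname{TV}$ for total variation. For $F\in\mathscr F$,
$$\Big|\int f\,d(F-\Phi)\Big|\le\varepsilon\operatorname{TV}(f). \tag{5.2}$$
There is $m_0>0$ such that $m(t)\ge m_0t$ on $[0,r]$. So (5.2) gives $|t|\le C\varepsilon$ on $\mathscr R$.

Take a symmetric maximizer, and let $\tau$ be its value of $B/A$. By (5.2), $V_s<\infty$ and $\tau=\tau_*+O(\varepsilon)$. Put $g=g_\tau$. Theorem 3.1(iii) gives $L_0(g)=1/V_s$. Define the subadditive functional
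$$\Delta_t(f)=\sup_{F\in\mathscr F}\int f(x-t)\,d(\Phi-F).$$
We shall prove that, for some $\mu_0>0$,
$$\Delta_t(g-\mu\psi)\le\Delta_0(g)+C\varepsilon(t^2+\mu^2)\qquad\text{when }|t|\le C\varepsilon,\ |\mu|\le\mu_0. \tag{5.3}$$

*Step 1: a lower bound for $\Delta_0(g)$.* The function $g_{\tau_*}$ is even, and $g_{\tau_*}(0)>0\ge g_{\tau_*}(\infty)$. By (2.4) and (2.5), $g_{\tau_*}''(0)<0$. Choose $\delta>0$ such that $g''$ is negative and bounded away from zero on $[-\delta,\delta]$. Then $y_\tau\ge\delta$, and the variation of $g$ on $[\delta,\infty]$ is
$$D=g(\delta)+g(\infty)-2g(y_\tau).$$

Remove from $\Phi$ the interval $I_0$ and the two tails of probability $\varepsilon$. Add atoms of mass $2\varepsilon$ at $\pm y_\tau$. This is Collins's symmetric distribution, and it lies in $\mathscr F$. For small $\varepsilon$ the removed tails lie outside $[-c,c]$. Hence
$$\Delta_0(g)\ge\int_{-\varepsilon}^{\varepsilon}g(Q(v))\,dv+2\varepsilon[D-g(\delta)]. \tag{5.4}$$

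*Step 2: the outer part.* Put $h=g-\mu\psi$. Let $h_1(y)=h(\max\{-\delta,\min(y,\delta)\})$ and $h_2=h-h_1$. Since $g$ is even and $\psi$ is odd, $\operatorname{TV}(h_2)$ is the sum of the variations of $g-\mu\psi$ and $g+\mu\psi$ on $[\delta,\infty]$. Both have the same jumps as $g$. The identity $|x-y|+|x+y|=2\max(|x|,|y|)$ therefore gives
$$\operatorname{TV}(h_2)=2D+2\int_\delta^c(|\mu\psi'|-|g'|)_+\,dy.$$

Pieces on which $\psi$ is constant contribute nothing to this integral. By (2.5) and compactness, each other piece splits into finitely many intervals on which $|g'|$ or $|g''|$ is bounded away from zero. On these pieces, $\{|g'|\le u\}$ has length at most $Cu$. The integral is thus at most $C\mu^2$, and (5.2) yields
$$\Delta_t(h_2)\le2\varepsilon D+C\varepsilon\mu^2. \tag{5.5}$$

*Step 3: the central part.* For small $\mu_0$, $h$ is concave on $[-\delta,\delta]$, so $h_1$ is unimodal. Given $F\in\mathscr F$, let $\frac12+w$ be the value of $F$ at a mode of $h_1(\cdot-t)$. Passing from $F$ to $F^w$ moves every quantile away from that mode. It cannot increase the integral of $h_1(\cdot-t)$. By (5.1),
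$$\Delta_t(h_1)\le\sup_wH(w,t,\mu)-2\varepsilon g(\delta),\qquad H(w,t,\mu)=\int_{-\varepsilon}^{\varepsilon}h_1(Q(w+v)-t)\,dv. \tag{5.6}$$

On a fixed small box $|v|,|t|,|\mu|\le\eta$, the function $h_1(Q(v)-t)$ has bounded continuous second derivatives in $(v,t,\mu)$. Its second derivative in $v$ is at most $-\kappa_1<0$ there, because $g'(0)=0>g''(0)$. Moreover $H(-w,-t,-\mu)=H(w,t,\mu)$, so the gradient of $H$ vanishes at the origin. For $|w|\le\eta/2$, Taylor's theorem gives
$$\begin{aligned}H(w,t,\mu)-H(0,0,0)&\le-\kappa_1\varepsilon w^2+C\varepsilon\{|w|(|t|+|\mu|)+t^2+\mu^2\}\\&\le C'\varepsilon(t^2+\mu^2).\end{aligned}$$

For $|w|>\eta/2$, the integrand of $H$ is at most $g(0)-\kappa_2+C(|t|+|\mu|)$, with $\kappa_2>0$ fixed. On the other hand, $H(0,0,0)\ge2\varepsilon(g(0)-C\varepsilon^2)$. Thus $H(w,t,\mu)\le H(0,0,0)$ for these $w$, once $\mu_0$ and $\varepsilon$ are small.

Since $H(0,0,0)$ is the integral in (5.4), adding (5.5) and (5.6) proves (5.3).

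*Step 4: the multiplier.* Let $(t,F)\in\mathscr R$. By reflection we may take $t\ge0$. The function $\ell_\tau$ is smooth and even, and $\ell_\tau(0)-\Delta_0(g)=1/V_s$. For $0\le\mu\le\mu_0$, (2.1) and (5.3) give
$$\frac1{V(t,F)}\ge\ell_\tau(t)+\mu m(t)-\Delta_t(h)\ge\frac1{V_s}+m_0\mu t-Ct^2-C\varepsilon\mu^2 .$$
Take $\mu=\zeta t/\varepsilon$, with $\zeta>0$ fixed and so small that $\mu\le\mu_0$ and $C\zeta\le m_0/2$. The right side is then at least $1/V_s+\{\zeta m_0/(2\varepsilon)-C\}t^2$. This proves the theorem. □

Theorem 5.2 applies to the Huber, Hampel and biweight scores with any tuning constants, and to Andrews' score when $\tau_*\ne\nu$. The restriction to small $\varepsilon$ is necessary, as the next result shows.

Let $\psi$ be Huber's score. If $\varepsilon\ge\Phi(k)-\frac12$, then $B(0,F^0)=0$ and $V_s=V^*=\infty$. For smaller $\varepsilon$, put
$$x_1=Q(\varepsilon),\quad\omega=2x_1\varphi(x_1),\quad B_s=b(0)-2\varepsilon,\quad A_s=a(0)+2\varepsilon(k^2-1)+\omega .$$

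**Theorem 5.3.** *Let $\psi$ be Huber's score with $0<k\le\sqrt3$. Let $r>0$ and $0<\varepsilon<\Phi(k)-\frac12$. Then $V_s=A_s/B_s^2$ and $V^*<\infty$. Moreover, $V^*=V_s$ if and only if*
$$2k\varphi(k)(A_s-B_s)\le B_s^2\Big(1+\frac{B_s}{\omega}\Big). \tag{5.7}$$
*There is a unique $\varepsilon_k\in(0,\Phi(k)-\frac12)$ giving equality, and (5.7) holds exactly when $\varepsilon\le\varepsilon_k$.*

**Proof.** By (5.2), every root satisfies $m(|t|)\le2k\varepsilon<m(\infty)$. For finiteness and for the sufficiency of (5.7), we may therefore enlarge $r$ until all roots lie in $(-r,r)$. The proof of necessity will use only roots arbitrarily close to $0$.

*Step 1: reduction to gap distributions.* Let $(t,F)\in\mathscr R$. The continuous function $w\mapsto\lambda(t,F^w)$ is nonnegative at $-\frac12$ and nonpositive at $\frac12$. Choose a zero $w$.

The variables $Y=\psi(\xi_F(U)-t)$ and $Y'=\psi(\xi_{F^w}(U)-t)$ have mean zero. Also $Y'\le Y$ for $U<w$, and $Y'\ge Y$ for $U>w$. We use the single crossing argument of Karlin and Novikoff [8]. For differentiable convex $f$, the variable $f'(Y)$ is nondecreasing in $U$. Hence, for a suitable constant $C$,
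$$f(Y')-f(Y)\ge f'(Y)(Y'-Y)\ge C(Y'-Y),$$
and so $Ef(Y')\ge Ef(Y)$.

Take $f(y)=y^2$, and then $f(y)=(y/k)^{2j}$ with $j\to\infty$. Since $B(t,F)=1-P(|Y|=k)$, we obtain $V(t,F^w)\ge V(t,F)$. When $t=0$ we can take $w=0$, and (5.1) gives $V_s=A_s/B_s^2$.

*Step 2: position of the gap.* Write $x_\pm=Q(w\pm\varepsilon)$, and let $t$ be a root for $F^w$. The gap cannot cover $(t-k,t+k)$. If it did, the root equation would force $w=0$, whereas $x_1<k$. Thus $B(t,F^w)>0$, and Lemma 3.1 and Step 1 give $V^*<\infty$.

We claim that a least favourable gap distribution satisfies
$$t-k\le x_-<x_+\le t+k. \tag{5.8}$$
By reflection it suffices to exclude $x_-<t-k$. In that case $x_+<t+k$. If $x_+<t-k$, increase $w$ until $x_+=t-k$; this does not change the law of $\psi(X-t)$. So we may assume that $z=x_+-t$ lies in $[-k,k)$. Put $I=\int_{x_+}^{t+k}(x-t)\varphi(x)\,dx$. Then
$$\lambda=-k(\tfrac12+w)+I+k[1-\Phi(t+k)+\varepsilon],\qquad B=\Phi(t+k)-\Phi(x_+),$$
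$$A=k^2(1-B)+\int_{x_+}^{t+k}(x-t)^2\varphi(x)\,dx.$$

Increase $w$ along the curve $\lambda=0$. On this curve $dt/dw=-(k+z)/B\le0$. Thus $z$ increases, and the formulas remain valid for small increments. Using $I\ge zB$, we find
$$\frac{dB}{dw}=-1+\varphi(t+k)\frac{dt}{dw}<0,\qquad
\frac{dA}{dw}=k^2-z^2+\frac{2(k+z)I}{B}\ge(k+z)^2 .$$
So $V$ strictly increases, a contradiction. This proves (5.8).

*Step 3: exact expressions.* Assume (5.8), and by reflection take $t\ge0$. Define
$$d(t)=b(0)-b(t),\qquad n(t)=\int_0^t[B_s-d(s)]\,ds,\qquad N(t)=\int_0^tn(s)\,ds,$$
$$M_j(w)=\int_{w-\varepsilon}^{w+\varepsilon}Q(v)^j\,dv,\qquad\Gamma=M_2(w)-M_2(0).$$
By (5.1), $B=B_s-d(t)$, the root equation is $M_1=-n(t)$, and
$$A=a(t)+2\varepsilon k^2-M_2+2tM_1-2\varepsilon t^2.$$
Gaussian integration by parts gives $a'(t)=2tb(t)+2b'(t)$. Integrating this and using $M_2(0)=2\varepsilon-\omega$, we obtain
$$A=A_s-2N(t)-2d(t)-\Gamma .$$
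Write $d=d(t)$, $\rho=A_s/B_s$ and $\sigma=d/B_s\in[0,1)$. It follows that $V(t,F^w)\le V_s$ is equivalent to
$$2N(t)+\Gamma\ge d\,[2(\rho-1)-\rho\sigma]. \tag{5.9}$$

*Step 4: the inequality $\Gamma\ge M_1^2/\omega$.* By symmetry, take $w>0$ in this step. Let the gap have centre $z_0>0$ and half-length $l$. Put $e(s)=E(Z\mid|Z-s|<l)$. Then $e(0)=0$ and
$$e'(s)=1-\operatorname{Var}(Z\mid|Z-s|<l).$$
For $0\le s\le z_0$, the conditioning event has probability at least $2\varepsilon$. Given any such event, and for any centre $z$, the conditional probability of $|Z-z|\le y$ is at most $\min\{1,(2\Phi(y)-1)/(2\varepsilon)\}$. This bound is the distribution function of $|Z|$ given $|Z|<x_1$. The conditional variance is therefore at least
$$E(Z^2\mid|Z|<x_1)=1-\omega/(2\varepsilon).$$
Hence $M_1=2\varepsilon e(z_0)\le\omega z_0$. Since $dM_2/dM_1=x_++x_-=2z_0\ge2M_1/\omega$, integration proves the inequality.

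*Step 5: sufficiency.* Put $q=k\varphi(k)$, $\alpha=B_s/q$ and $\beta=B_s^2/(\omega q)$. Then (5.7) reads $\alpha+\beta\ge2(\rho-1)$.

Since $\sinh x\le xe^{x^2/6}$ for $x\ge0$, and $k^2\le3$,
$$0\le d'(s)=2\varphi(k)e^{-s^2/2}\sinh(ks)\le2qs\qquad(s\ge0).$$
Thus $d(s)\le qs^2$, and $t_1=\sqrt{d/q}\le t$. Both $n$ and $N$ increase on $[0,t]$, because $B_s-d(s)>0$ there. Consequently
$$n(t)\ge n(t_1)\ge t_1(B_s-d/3),\qquad 2N(t)\ge2N(t_1)\ge t_1^2(B_s-d/6).$$
By Step 4,
$$2N(t)+\Gamma\ge d\,[\alpha(1-\sigma/6)+\beta(1-2\sigma/3)].$$
So (5.9) follows if the affine function
$$P(\sigma)=\alpha(1-\sigma/6)+\beta(1-2\sigma/3)-2(\rho-1)+\rho\sigma$$
is nonnegative at $0$ and at $1$. The inequality $P(0)\ge0$ is (5.7). It implies
$$P(1)=\tfrac56\alpha+\tfrac13\beta+2-\rho\ge\tfrac13\alpha-\tfrac16\beta+1 .$$
This settles the case $\beta\le2\alpha+6$.

Otherwise $\beta>6$ and $B_s>2\omega$. Mills' inequality gives $B_s<2\varphi(x_1)/x_1$, and therefore $x_1^2<\frac12$. It follows that $2\varepsilon\le\omega e^{x_1^2/2}<\frac23B_s$. Also $a(0)\le EZ\psi(Z)=b(0)$. Hence
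$$A_s\le b(0)+2\varepsilon k^2\le B_s+8\varepsilon<4B_s .$$
Thus $\rho<4$, and $P(1)\ge\beta/3+2-\rho>0$. This proves sufficiency.

*Step 6: necessity.* Let $w\uparrow0$. Since $n'(0)=B_s>0$, the equation $n(t)=-M_1(w)$ has a solution $t\downarrow0$, and (5.8) holds for small $|w|$. Taylor expansion gives
$$d\sim qt^2,\qquad2N\sim B_st^2,\qquad M_1\sim2x_1w,\qquad\Gamma\sim\frac{2x_1w^2}{\varphi(x_1)}\sim\frac{B_s^2t^2}{\omega}.$$
After division by $d$, the two sides of (5.9) tend to $\alpha+\beta$ and $2(\rho-1)$. If (5.7) fails, then $V(t,F^w)>V_s$ for small $|w|$.

*Step 7: the threshold.* As $\varepsilon$ increases, $B_s$ decreases and $dA_s/d\varepsilon=2(k^2-x_1^2)>0$. By Mills' inequality,
$$\frac{d}{dx_1}\log\frac{B_s^3}{\omega}=-\frac{6\varphi(x_1)}{B_s}-\frac1{x_1}+x_1<0 .$$
The left side of (5.7) minus the right side is therefore strictly increasing. It tends to $-\infty$ as $\varepsilon\downarrow0$, and to $2k^3\varphi(k)>0$ as $\varepsilon\uparrow\Phi(k)-\frac12$. □

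**Example 5.1.** Solving for equality in (5.7) gives $\varepsilon_k\approx0.195$ for $k=1.345$, and $\varepsilon_k\approx0.204$ for $k=1.5$. Up to these radii, allowing asymmetry adds nothing to the maximal variance. In the gross errors model, by contrast, it adds a positive amount for every $\varepsilon$ satisfying (4.1).

## 6. Concluding remarks

Least favourable distributions may have atoms, and $\psi'$ may jump. The following proposition shows that $V^*$ still bounds the behaviour of the estimator uniformly. Related uniform limit theorems, for smooth scores with estimated scale, are in [10].

**Proposition 6.1.** *Suppose that $V^*<\infty$ and that $\lambda(-r,F)>0>\lambda(r,F)$ for all $F\in\mathscr F$. Let $T(F)$ be the root in $[-r,r]$. Let $\hat\theta_n$ be a measurable choice of sample root in that interval, or $0$ if there is none. For $z>0$,*
$$\limsup_{n\to\infty}\ \sup_{F\in\mathscr F}P_F\{\sqrt n\,|\hat\theta_n-T(F)|>z\}\le2\Phi(-z/\sqrt{V^*}).$$
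*The limit exists and equals the bound if, for some least favourable $(t,F)$, the function $\psi'(\cdot-t)$ is continuous $F$-almost everywhere.*

**Proof.** By compactness it suffices to consider sequences $F_n\to F$. Then $T_n=T(F_n)\to T(F)$, by continuity of $\lambda$ and uniqueness of the root. Under $F_n$, put
$$Z_n(t)=n^{-1/2}\sum_i[\psi(X_i-t)-\lambda(t,F_n)].$$
Since $\psi$ is bounded and Lipschitz, $EZ_n(0)^2\le C$ and $E|Z_n(t)-Z_n(s)|^2\le C|t-s|^2$. By Kolmogorov's criterion, these processes are tight in $C[-r,r]$. Hence a sample root exists with probability tending to one, and $\hat\theta_n\to T(F)$ in probability.

By (3.1), with probability tending to one,
$$\sqrt n\int_{T_n}^{\hat\theta_n}B(s,F_n)\,ds=Z_n(\hat\theta_n)=Z_n(T_n)+o_P(1).$$
The right side tends in law to $N(0,A(T(F),F))$ by Lindeberg's theorem. By lower semicontinuity, the integrand is at least $B(T(F),F)-o_P(1)$. This gives the bound.

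Under the last hypothesis, take $F_n=F$ least favourable. The integrand then converges to $B(T(F),F)$, and the bound is attained in the limit. □

Unknown scale has been studied in [9] and [14], and the dual formula extends to it. Suppose that location and scale solve $\int\psi(y)\,dF=\int\chi(y)\,dF=0$, where $y=(x-t)/s$. Let $\psi$ and $\chi$ be continuously differentiable with finite limits at infinity, and let $y\psi'(y)$ and $y\chi'(y)$ tend to $0$ there. When the system is nonsingular and $\int y\chi'\,dF\ne0$, the sandwich variance for location is
$$s^2\int\psi_\beta^2\,dF\Big/\Big(\int\psi_\beta'\,dF\Big)^2,$$
where $\psi_\beta=\psi-\beta\chi$ and $\beta$ solves $\int y\psi_\beta'\,dF=0$. As before, we count a nonpositive $\int\psi_\beta'\,dF$ as infinite variance.

For fixed $(t,s,\beta)$ there are three linear constraints on $F$. The proof of Theorem 3.1(i) then gives the reciprocal of the largest variance as
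$$s^{-2}\sup_{\tau\ge0,\ \mu\in\mathbb R^3}\ \min_{F\in\mathscr F}\int\big[2\tau\psi_\beta'-\tau^2\psi_\beta^2-\mu_1\psi-\mu_2\chi-\mu_3y\psi_\beta'\big]\,dF .$$

Theorems 4.1, 5.2 and 5.3 are proved here only for known scale. The radius $\varepsilon_0$ in Theorem 5.2 is not explicit, and the exact threshold is determined only for Huber's score with $k\le\sqrt3$.
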